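# A Complete Identification Criterion for Local Path-Specific Effects with Continuous Treatments and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural indirect effects lose identification when a mediator–outcome confounder responds to the treatment. The recanting district criterion describes this obstruction in general graphs. A continuous treatment allows another exact decomposition of the total effect: differentiate the mediated response on its diagonal, path by path, and integrate over the dose. We determine which of these effects are identified, for any acyclic graph with hidden confounders and any number of treatments. The structural equations are differentiable in their parents, with no monotonicity and no restriction on the dimension of the noise. The causal paths fall into classes that we call *routes*. A nonzero linear combination of path effects is identified if and only if the total effect is identified and the weights are constant on every route. Routes can be exponentially more numerous than the classes separated by the recanting district criterion. We also give an explicit mediation formula and, for an unconfounded treatment, an asymptotically normal debiased estimator.

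## 1 INTRODUCTION

Mediation analysis divides the effect of a treatment among the pathways that transmit it. Consider the question studied by Zenati et al. (2025): does poor glycemic control harm cognition by altering brain structure? Blood sugar may also act on vascular health, which affects both the brain and cognition. These variables may in addition share unrecorded causes. Before choosing an estimator, one needs to know which pathways the data can tell apart in such a system.

For natural effects (Robins and Greenland, 1992; Pearl, 2001), the answer is known and restrictive. A mediator–outcome confounder that responds to the treatment, called a recanting witness, destroys identification even when it is measured (Avin et al., 2005). Shpitser (2013) obtained the complete criterion with hidden variables. The assumptions of Zenati et al. exclude both complications, which lets them estimate the mediated response $\eta_{t,t'}=\mathbb E[Y(t,M(t'))]$ through Pearl's formula.

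With a continuous treatment, however, $t'$ can approach $t$. The slope of $\eta$ in $t'$ on the diagonal is a local indirect effect, and its integral is one term of an exact decomposition of the total effect (Kawakami and Tian, 2026). This slope can survive where the surface does not. Let $T,U_1,\dots,U_4$ be independent standard normal variables, and set
$$L=T+U_1\cos\lambda T+U_2\sin\lambda T,\qquad M=L+U_3,\qquad Y=LM+U_4 .$$
The observed law is the same for every $\lambda$, while $\eta_{t,t'}=tt'+\cos\lambda(t-t')$ varies with $\lambda$. Yet the slope on the diagonal always equals $t$. This paper determines the full extent of the phenomenon.

Our main result is a necessary and sufficient graphical condition for identifying any linear combination of local or cumulative path effects (Theorem 1). It allows arbitrary hidden confounding and time-varying treatments. It also shows that randomized experiments cannot separate paths that the criterion groups together. We then derive a mediation formula for every identified effect (Theorem 2), and a complete criterion for effects conditional on the outcome and other variables (Corollary 4). Finally, for an unconfounded treatment, we construct a debiased estimator of the cumulative effects. It has the same $\sqrt{nh}$ rate as the estimator of Zenati et al. (Theorem 5).

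### 1.1 Related Work

Several approaches address recanting witnesses. Tchetgen Tchetgen and VanderWeele (2014) recover natural effects under monotonicity or no-interaction assumptions. Randomized interventional effects avoid those assumptions, but can be nonzero when no individual has an indirect effect (Miles, 2023). The effects of Díaz (2024) and Vo et al. (2026) respect this sharp null. The recanting twin decomposition, however, contains a remainder assigned to no single path. Recent work on longitudinal path-specific inference imposes edge consistency, which excludes recanting witnesses (Ou et al., 2026).

Products of derivatives along paths go back to Wright (1934) in linear models. Integration along a diagonal is the idea behind Aumann–Shapley values (Aumann and Shapley, 1974) and integrated gradients (Sundararajan et al., 2017). Knafl et al. (2017) use instantaneous natural effects in parametric models. Kawakami and Tian (2026) define their cumulative versions and identify them for one mediator under sequential ignorability, where $\eta$ is itself identified. Our estimands are the path-specific versions of theirs.

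The closest analytic precedent is Hoderlein and Mammen (2007). For one unconfounded scalar equation, they show that a quantile derivative equals a conditional mean of individual derivatives, without monotonicity. The special case of our result with no hidden confounders can be obtained by applying their identity edge by edge. That identity fails for vector responses (Kasy, 2022), and Chesher (2003) treats confounded triangular systems under monotonicity. We determine where hidden confounding destroys the scalar identity and where the graph restores it.

The proofs borrow the district factorization of Tian and Pearl (2002), node splitting and edge interventions (Richardson and Robins, 2013; Shpitser and Tchetgen Tchetgen, 2016), and the parity device of Shpitser and Pearl (2006).

## 2 BACKGROUND

### 2.1 Causal graph and paths

Let $G$ be an acyclic directed mixed graph on $\mathcal V=\{1,\dots,d\}$, numbered in topological order. Bidirected edges represent hidden common causes. Each variable takes values in an open interval $I_j$ and satisfies
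$$V_j=f_j(V_{\mathrm{pa}(j)},U_j),$$
where $U_j$ lies in an arbitrary standard Borel space. A vector mediator is represented by its coordinates.

Fix a set $A$ of treatments and an outcome $Y\notin A$. Write $V(t)$ for the solution when the treatments are set to $t$. Let $W$ consist of $Y$ and the nodes outside $A$ that have a directed path to $Y$ avoiding $A$. Let $\mathcal P$ be the set of directed paths from a treatment to $Y$ whose other nodes lie in $W$.

Throughout, a *child* means a child in $W$. A *district* is a connected component of the bidirected part of the induced graph $G[W]$. Treatments belong to no district.

### 2.2 Mediated response and path effects

Assign a dose $t_\pi$ to each $\pi\in\mathcal P$. For a directed path $\gamma$ from $j$ to $Y$ in $G[W]$, define recursively
$$V_j^\gamma=f_j\big((V_i^{\,i\to\gamma})_{i\in\mathrm{pa}(j)},U_j\big),$$
with $V_i^\pi=t_\pi$ when $i$ is a treatment. The value obtained at $Y$ is the usual nested counterfactual.

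**Definition 2.1 (Mediated response).** For $\Pi\subseteq\mathcal P$, let $\eta^\Pi_{t,t'}$ be the mean of the nested counterfactual when the paths in $\Pi$ carry $t'$ and the others carry $t$.

When $\Pi$ is the set of paths through $M$, this is $\mathbb E[Y(t,M(t'))]$.

**Definition 2.2 (Local path effect).** For $\pi\in\mathcal P$ and $c\in\mathbb R^{\mathcal P}$, let
$$\Delta_\pi(t)=\prod_{(i\to j)\in\pi}\partial_if_j(V_{\mathrm{pa}(j)}(t),U_j),\qquad \beta_\pi(t)=\mathbb E[\Delta_\pi(t)],\qquad \beta_c=\sum_\pi c_\pi\beta_\pi .$$
We write $\beta_\Pi$ when $c$ is the indicator of $\Pi$.

For a single treatment, the chain rule and Assumption 3 below give
$$\beta_\Pi(t)=\partial_{t'}\eta^\Pi_{t,t'}\big|_{t'=t},\qquad \mathbb E[Y(t')]-\mathbb E[Y(t)]=\sum_{\pi\in\mathcal P}\int_t^{t'}\beta_\pi(s)\,ds .$$
The *cumulative effect* $\int_t^{t'}\beta_\Pi$ is the limit of the sums of natural effects $\sum_i(\eta^\Pi_{s_i,s_{i+1}}-\eta^\Pi_{s_i,s_i})$ over fine partitions of $[t,t']$. It averages individual effects, so it vanishes if no individual responds along $\Pi$ at any intermediate dose.

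### 2.3 Identification assumptions

**Assumption 1 (Independence).** If no bidirected edge joins two disjoint sets $S,S'\subseteq\mathcal V$, then $U_S$ and $U_{S'}$ are independent.

This is the standard structural reading of $G$. It contains the cross-world independences used for natural effects.

**Assumption 2 (Positivity).** The law $P$ of $V$ has an almost everywhere positive density on $\prod_jI_j$.

**Assumption 3 (Differentiability).** Each $f_j(\cdot,u)$ is continuously differentiable, and
$$|f_j(x,u)|+|\nabla_xf_j(x,u)|\le C_j(u)(1+|x|)^N$$
for some $N$, where $C_j(U_j)$ has finite moments of all orders.

A *model* is a system satisfying these three assumptions. A quantity is *identified* if any two models with the same $P$ give it the same value.

### 2.4 District kernels

**Definition 2.3 (Hedge).** A hedge is a set $H\subseteq\mathcal V$ that strictly contains a district $D$, is connected by the bidirected edges of $G[H]$, and has a directed path in $G[H]$ from each of its nodes to $D$.

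Hedges are the classical obstruction to identifying the total effect (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For $S\subseteq\mathcal V$, let $Q_S(\cdot\mid v_{\mathcal V\setminus S})$ be the law of $V_S$ when all other variables are set by intervention.

**Lemma 2.1.** *If there is no hedge, then for every district $D$ the measure $Q_D(dv_D\mid v_{\mathcal V\setminus D})\,dv_{\mathcal V\setminus D}$ has an identified, almost everywhere positive density $q_D(v)$.*

This is the Tian–Pearl factorization. Appendix A proves it in our setting, where null sets require some care.

## 3 CONTINUOUS TREATMENT MEDIATION WITH HIDDEN CONFOUNDERS

A change in the law of one real variable determines the net flow of probability past every point. When two confounded variables move together, probability can circulate without changing their joint law. Their contributions then stay mixed until the perturbation is again carried by a single variable that can be separated from its children. The next definitions locate those variables.

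**Definition 3.1 (Bundles and exits).** A node of $A\cup W$ is *bound* if it has a child in its own district, and *free* otherwise. In particular, the treatments and $Y$ are free.

The *bundles* of a free node are the nonempty intersections of its set of children with the districts.

The *exit* $\mathrm{ex}(B)$ of a bundle $B$ is the earliest free node that lies on every directed path from $B$ to $Y$ in $G[W]$, endpoints included.

The exit exists because $Y$ qualifies.

**Definition 3.2 (Routes).** Given $\pi\in\mathcal P$, let $r_0$ be its treatment. While $r_i\ne Y$, let $B_i$ be the bundle of $r_i$ containing the successor of $r_i$ on $\pi$, and put $r_{i+1}=\mathrm{ex}(B_i)$. This node lies on $\pi$. The process yields the *itinerary*
$$(r_0,B_0,r_1,\dots,B_{k-1},r_k=Y).$$
A *route* is the set of all paths with a given itinerary. The nodes $r_i$ are its *relays*.

Thus a route consists of all concatenations of $k$ directed segments, where segment $i$ leaves $r_i$ through $B_i$ and ends at $r_{i+1}$.

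**Theorem 1 (Complete identification criterion).** *Let $c\in\mathbb R^{\mathcal P}$ be nonzero.*

1. *If there is no hedge and $c$ is constant on every route, then $\beta_c(t)$ is identified for every $t$.*
2. *Otherwise, there are two models with the same observed law such that $\beta^{(1)}_c(t)<\beta^{(2)}_c(t)$ for every $t$. Their hidden confounders are mutually independent, one for each bidirected edge.*
3. *If $c$ is not constant on some route, these two models can be chosen to have the same law under every intervention $\mathrm{do}(V_S=v_S)$.*

Part 1 is proved in Appendix B, and parts 2 and 3 in Appendix C. Since the inequality in part 2 holds at every dose, the criterion is also necessary and sufficient for the cumulative effect of a single treatment over any nondegenerate interval.

**Comparison with Shpitser (2013).** In our terms, the recanting district criterion for $\eta^\Pi_{t,t'}$ requires that membership of a path in $\Pi$ be decided by $(r_0,B_0)$. For local and cumulative effects, membership may depend on the whole itinerary. With $m$ ordered mediators, all forward edges and no hidden confounding, the first criterion separates $m+1$ groups of paths. The second separates all $2^m$ paths.

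We next make the identifying formula explicit. For a function $g$ on the unit cube, define
$$\mathcal I_rg(v)=v_r\int_0^1g(x,v_{-r})\,dx-\int_0^{v_r}g(x,v_{-r})\,dx ,$$
where $x$ takes the place of coordinate $r$. Given a route and a district $D$, set
$$\mathcal L_D=\prod_{i<k:\ B_i\subseteq D}\partial_{r_i}\ \prod_{i\ge1:\ r_i\in D}\mathcal I_{r_i}.$$
Relays are free, so these factors act on distinct coordinates and commute.

**Theorem 2 (Mediation formula).** *Suppose that there is no hedge and that $I_j=(0,1)$ for all $j$. Let $R$ be a route with $k$ segments. If every $q_D$ has a $C^k$ version on the closed cube, then*
$$\beta_R(t)=\int\prod_D(\mathcal L_Dq_D)(v)\,dv_W\Big|_{v_A=t}. \tag{1}$$

Equation (5) in Appendix B is a limiting formula that needs neither bounded ranges nor smooth densities.

**Corollary 3 (No hidden confounding).** *If $G$ has no bidirected edge, every $\beta_\pi(t)$ is identified. Under the conditions of Theorem 2,*
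$$\beta_\pi(t)=\int\prod_{(i\to j)\in\pi}(-\partial_iF_j)\prod_{j\in W\setminus\pi}p_j\ dv_W\Big|_{v_A=t},$$
*where $F_j$ and $p_j$ are the conditional distribution function and density of $V_j$ given its parents.*

Indeed, every node is then free, every route is a single path, and $\mathcal I_jp_j=v_j-F_j$. This covers longitudinal mediation with measured time-varying confounders.

The criterion also determines which effects can be attributed to individuals with a given outcome. Let $O\subseteq\mathcal V\setminus A$ contain $Y$. Form $G^O$ by adding a real-valued node $Y^*$ with parents $O$ and no bidirected edges, and take $Y^*$ as the outcome. Let $c^O$ give weight $c_\pi$ to the path $\pi\to Y^*$ for each $\pi\in\mathcal P$, and weight zero to all other paths.

**Corollary 4 (Conditional effects).** *Let $c\neq0$. The law of $V_O(t)$ and the conditional effect $\mathbb E[\sum_\pi c_\pi\Delta_\pi(t)\mid V_O(t)]$ are both identified if and only if $G^O$ has no hedge and $c^O$ is constant on its routes.*

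The proof is in Appendix B. Although there can be exponentially many routes, the criterion for the indirect effect through a set $M\subseteq W\setminus\{Y\}$ can be checked in polynomial time.

> **Algorithm 1: Identification of the indirect effect through $M$**
>
> 1. If no path of $\mathcal P$ meets $M$, return "identified, equal to zero".
> 2. Search for a hedge by the reduction in the proof of Lemma 2.1. If there is one, return "not identified".
> 3. For each bundle $B$ of each free node $r$, draw an arc from $r$ to $\mathrm{ex}(B)$. Keep it if some directed path from $B$ to $\mathrm{ex}(B)$ in $G[W]$ avoids $M$. Mark a kept arc if another such path meets $M$.
> 4. Return "not identified" if some path of kept arcs from a treatment to $Y$ contains a marked arc. Otherwise return "identified".

Step 4 detects exactly the routes that contain both a path meeting $M$ and a path avoiding it. Every step uses polynomially many reachability computations.

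## 4 ASYMPTOTIC ANALYSIS

We now estimate the effect of a route $R$ by debiasing and cross-fitting (Chernozhukov et al., 2018), from $n$ independent observations split into a fixed number of equal folds.

**Assumption 4 (Regularity and nuisance rate).** There is one treatment $T$, with no bidirected edges, and $\mathcal V=W\cup\{T\}$. All ranges are $(0,1)$. The observed density $p$ is positive and $C^{k+1}$ on the closed cube. For each fold $\ell$, a probability density $\hat p_\ell$ fitted on the other folds satisfies $\|\hat p_\ell-p\|_{C^k}=O_p(\varepsilon_n)$, where $\varepsilon_n\to0$.

The treatment may have measured confounders, and hidden confounding within $W$ is unrestricted. Let $p_j$ now denote the density of $V_j$ given all its predecessors, and let $D(j)$ be the district of $j$. By Appendix A, $q_D=\prod_{j\in D}p_j$. For $w\in C^1_c(0,1)$, Theorem 2 gives
$$\int w(t)\beta_R(t)\,dt=\Psi_w(p):=\int w(v_T)\prod_D\mathcal L_Dq_D\,dv .$$

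Let $\mathcal L_D^*$ be obtained from $\mathcal L_D$ by replacing each $\partial$ by $-\partial$ and each $\mathcal I$ by its adjoint
$$\mathcal I^*g(z)=\int_0^1xg(x)\,dx-\int_z^1g(x)\,dx .$$
Define
$$\alpha_D=\frac{q_D}{p}\,\mathcal L_D^*\Big[w\prod_{D'\ne D}\mathcal L_{D'}q_{D'}\Big]=w(v_T)\,\alpha_D^0+w'(v_T)\,\alpha_D^1,$$
where $\alpha^0_D$ and $\alpha^1_D$ do not depend on $w$. The moment function is
$$\psi_w(v;p)=\Psi_w(p)+\sum_{j\in W}\Big\{\mathbb E_p[\alpha_{D(j)}\mid v_{\le j}]-\mathbb E_p[\alpha_{D(j)}\mid v_{<j}]\Big\}. \tag{2}$$
These expressions are defined for any positive $C^k$ density, whether or not it satisfies the constraints of $G$. The estimator $\hat\Psi_w$ is the sample average of $\psi_w(\cdot\,;\hat p_\ell)$, with $\ell$ the fold of the observation.

Let $K$ be a continuous symmetric density supported on $[-1,1]$, and let $K_h=K(\cdot/h)/h$.

**Theorem 5 (Asymptotic normality).** *Suppose that Assumptions 1–4 hold.*

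1. *If $w$ is fixed and $\varepsilon_n=o(n^{-1/4})$, then*
$$\sqrt n\Big(\hat\Psi_w-\int w\beta_R\Big)\xrightarrow{d}\mathcal N\big(0,\operatorname{var}\psi_w(V;p)\big).$$
2. *Fix $0<t<t'<1$ and let $w_h(s)=\int_t^{t'}K_h(s-x)\,dx$. If $nh\to\infty$, $nh^5=O(1)$ and $\varepsilon_n=o((nh)^{-1/4})$, then*
$$\sqrt{nh}\Big(\hat\Psi_{w_h}-\int_t^{t'}\beta_R-h^2\mathrm B\Big)\xrightarrow{d}\mathcal N(0,\mathrm V).$$
*Here, with $f_T^{\mathrm{obs}}$ the marginal density of $T$,*
$$\mathrm B=\frac{\beta_R'(t')-\beta_R'(t)}2\int x^2K(x)\,dx,\qquad \mathrm V=\Big(\int K^2\Big)\sum_{s\in\{t,t'\}}f_T^{\mathrm{obs}}(s)\,\mathbb E[\chi^2\mid T=s],$$
$$\chi=\sum_{j>T}\Big\{\mathbb E[\alpha^1_{D(j)}\mid V_{\le j}]-\mathbb E[\alpha^1_{D(j)}\mid V_{<j}]\Big\}.$$

The proof is in Appendix D. Taking $h\asymp n^{-1/5}$ gives the rate $n^{-2/5}$ obtained by Zenati et al. (2025) for the mediated response. Unlike their moment function, (2) contains no ratio of densities at two different doses.

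## 5 EXAMPLES

### 5.1 A recanting witness confounded with the outcome

Let $G_0$ have the edges $T\to L$ and $L\leftrightarrow Y$, together with $T\to M_i$, $L\to M_i$ and $M_i\to Y$ for $i=1,2$. The natural indirect effect through $M_1$ fails the recanting district criterion in every graph below.

| Graph | Routes | Local and cumulative effects through $M_1$ |
|---|---|---|
| $G_0$ | $\{TM_1Y\}$, $\{TM_2Y\}$, $\{TLM_1Y\}$, $\{TLM_2Y\}$ | identified |
| $G_0$ with $T\to Y$ | $\{TM_1Y\}$, $\{TM_2Y\}$, $\{TY,TLM_1Y,TLM_2Y\}$ | not identified |
| $G_0$ with $L\to Y$ | $\{TM_1Y\}$, $\{TM_2Y\}$, $\{TLY,TLM_1Y,TLM_2Y\}$ | not identified |
| $G_0$ with $M_1\leftrightarrow M_2$ | $\{TM_1Y,TM_2Y\}$, $\{TLM_1Y,TLM_2Y\}$ | not identified |

In $G_0$, write $\mu(t,l,m)=\mathbb E[Y\mid t,l,m_1,m_2]$. Since $\int p(l\mid t)\mu\,dl=\mathbb E[Y(m)]$ does not depend on $t$, formula (1) becomes
$$\beta_{TLM_1Y}(t)=\int\Big\{\partial_t\int_0^lp(l'\mid t)\,\partial_{m_1}\mu(t,l',m)\,dl'\Big\}\,\partial_lF(m_1\mid t,l)\,p(m_2\mid t,l)\,dl\,dm .$$
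The path visits the district $\{L,Y\}$ twice. The term in braces accounts for the hidden dependence between an individual's response of $L$ to $T$ and that individual's response of $Y$ to $M_1$.

### 5.2 Identification restored at a bottleneck

Take $T\to L_i\to S$ for $i=1,2$, together with $S\to M\to Y$, $S\to Y$ and $L_1\leftrightarrow L_2\leftrightarrow Y$. The treatment has the single bundle $\{L_1,L_2\}$, so the recanting district criterion allows no decomposition.

The exit of this bundle is $S$, which has the two bundles $\{M\}$ and $\{Y\}$. There are therefore two routes. The local and cumulative effects through $M$ are identified, whereas those through $L_1$ are not.

## 6 DISCUSSION

For differentiable structural models, the routes describe all identified linear combinations of local path effects. Treatment-induced confounding by measured variables is no obstacle by itself. Apart from hedges, the only obstruction is hidden confounding at a point where paths branch, and it extends only as far as the next free bottleneck.

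The theorem does not identify the finite natural effects excluded by the recanting district criterion, as the example of the introduction shows. It retains cross-world independence and does not cover discrete variables. Completeness has its usual meaning: when the criterion fails, an effect may still be determined at particular observed laws. The estimation result requires convergence of density derivatives, which is demanding in high dimension. We make no efficiency claim for the estimator and have not evaluated it numerically.

# APPENDIX

The proofs are arranged in four parts:

- Appendix A: district kernels.
- Appendix B: sufficiency, the mediation formula and conditional effects.
- Appendix C: necessity.
- Appendix D: asymptotic analysis.

## A DISTRICT KERNELS

Partition a set $S\subseteq\mathcal V$ into blocks with no bidirected edge between different blocks, and let $D(j)$ be the block of $j$. A *wiring* evaluates the equations of $S$ in topological order, with each block $D$ reading its arguments from its own vector $x^D\in\prod_iI_i$. For $i\in D$, the coordinate $x^D_i$ is the generated value of node $i$. For $i\notin D$, it is either a constant or, if $i\in S$, the generated value.

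**Lemma A.1.** *There are Markov kernels $\kappa^D_j(dv_j\mid x_{<j})$, not depending on the wiring, such that the generated vector has law*
$$\prod_{j\in S}\kappa_j^{D(j)}\big(dv_j\mid x^{D(j)}_{<j}\big). \tag{3}$$

*Proof.* Let $\Lambda_0^D$ be the law of $U_D$. For $j\notin D$, put $\Lambda^D_j=\Lambda^D_{j-1}$. For $j\in D$, disintegrate, measurably in $x_{<j}$:
$$\Lambda^D_{j-1}(du\mid x_{<j})\,\delta_{f_j(x_{\mathrm{pa}(j)},u_j)}(dx_j)=\kappa_j^D(dx_j\mid x_{<j})\,\Lambda_j^D(du\mid x_{\le j}).$$

We claim that, given the values generated up to step $j$, the vectors $U_D$ are independent with laws $\Lambda^D_j(\cdot\mid x^D_{\le j})$. At step $0$ this is Assumption 1. A step $j\in S$ reveals a function of the past and of $U_{D(j)}$ alone. By the displayed identity, this value has conditional law $\kappa_j^{D(j)}$, and observing it updates the law of $U_{D(j)}$ to $\Lambda_j^{D(j)}$. The other factors are unchanged. Induction proves the claim and (3). ∎

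**Proof of Lemma 2.1.** Call $S$ *recoverable* if $Q_S(dv_S\mid v_{\mathcal V\setminus S})\,dv_{\mathcal V\setminus S}$ has an identified, almost everywhere positive density. The set $\mathcal V$ is recoverable by Assumption 2. Two operations preserve this property.

First, suppose that $S'\subseteq S$ contains all parents in $S$ of its nodes. Then $Q_{S'}$ is a marginal of $Q_S$, so $S'$ is recoverable if $S$ is.

Second, split a recoverable set $S$ into blocks as above. Lemma A.1 gives
$$Q_S=\prod_{j\in S}\kappa_j^{D(j)},\qquad Q_D=\prod_{j\in D}\kappa_j^D .$$
By uniqueness of disintegration in the first product, each $\kappa_j^{D(j)}(\cdot\mid x_{<j})$ has an identified positive density for Lebesgue-almost every $x_{<j}$. By the second product and Fubini's theorem, each block is recoverable. For $S=\mathcal V$, this gives $q_D=\prod_{j\in D}p(v_j\mid v_{<j})$.

Now fix a district $D$ and start from $H=\mathcal V$. Alternately replace $H$ by the ancestors of $D$ in $G[H]$, including $D$, and by the bidirected component of $G[H]$ containing $D$. Both replacements preserve recoverability. The set at which the process stabilizes is either $D$ or a hedge. Any hedge over $D$ is retained by both replacements, so the process also decides whether one exists. ∎

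**Lemma A.2.** *Suppose that there is no hedge. Consider a wiring of $W$ whose blocks are the districts and whose constants are coordinates of a parameter $\vartheta$ in a product of open intervals. Assume that no coordinate of $\vartheta$ appears twice in the same $x^D$. Then the generated vector has density $\prod_Dq_D(x^D)$ for almost every $\vartheta$, and its law is identified for every $\vartheta$.*

*Proof.* By Lemma 2.1, outside a null set of histories, $\kappa_j^D$ is the corresponding conditional density of $q_D$. Each $x^D_{<j}$ is a coordinate projection of $\vartheta$ and the earlier generated values, and such projections pull null sets back to null sets. Integrate (3) against $d\vartheta$. Induction on $j$ shows that the resulting measure is absolutely continuous, with density $\prod_Dq_D(x^D)$.

For fixed $U$, the generated vector is continuous in $\vartheta$. Its law is therefore weakly continuous, and is determined everywhere by its values almost everywhere. ∎

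## B SUFFICIENCY AND THE MEDIATION FORMULA

### B.1 Proof of Theorem 1, part 1

It suffices to identify $\beta_R(t)$ for a route $R$ with itinerary $(r_0,B_0,\dots,r_k)$.

**Splitting the relays.** Introduce parameters $a=(a_0,\dots,a_{k-1})$ and $b=(b_1,\dots,b_{k-1})$, with $a_i,b_i\in I_{r_i}$. Put $b_0=t_{r_0}$. The notation $a=b$ means $a_i=b_i$ for $0\le i<k$.

Wire $W$ as follows. For $i<k$, the district containing $B_i$ reads $a_i$ in place of $r_i$, and every other district not containing $r_i$ reads $b_i$. The remaining nodes of $W$ are read at their generated values, and the remaining treatments at their doses. Nodes outside $A\cup W$ are read as arbitrary constants, which enter no equation of $W$.

Let $Z_i$ be the generated value of $r_i$, for $1\le i\le k$. Since $r_i$ is free, no equation in its own district uses it. Hence no equation at all uses $Z_i$. By Lemma A.2, the joint law of $(Z_1,\dots,Z_k)$ is identified for all $(t,a,b)$.

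**Each parameter $a_i$ moves one relay.** We claim that $Z_{i+1}$ depends only on $U$, $t$, $a_i$ and $b_1,\dots,b_i$.

Dependence on $a_l$ or $b_l$ with $l>i$ is excluded by the topological order. Dependence on $a_l$ with $l<i$ would require a directed path from $B_l$ to $r_{i+1}$ with no relay before its last node. Extend such a path to $Y$. The extension contains $\mathrm{ex}(B_l)=r_{l+1}$, which precedes $r_{i+1}$. This is a contradiction.

Write $Z_i(b)$ and $J_i(b)$ for the values of $Z_i$ and $\partial Z_{i+1}/\partial a_i$ at $a=b$. By the chain rule, $J_i(b)$ is the sum of the products of structural derivatives over all segments from $r_i$ through $B_i$ to $r_{i+1}$.

At the random point $b^*=(V_{r_1}(t),\dots,V_{r_{k-1}}(t))$, the wiring with $a=b^*$ reproduces $V_W(t)$, by induction along the topological order. Consequently,
$$Z_i(b^*)=b_i^*\quad(1\le i<k),\qquad \prod_{i=0}^{k-1}J_i(b^*)=\sum_{\pi\in R}\Delta_\pi(t).$$

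**A mixed derivative.** For $C^1$ functions $g_1,\dots,g_k$ with bounded derivatives, the function $\Gamma(a,b)=\mathbb E\prod_ig_i(Z_i)$ is identified. By Assumption 3, all generated values and their first derivatives are bounded, locally uniformly in the parameters, by a polynomial in $\max_jC_j(U_j)$. We may therefore differentiate under the expectation. Each $a_i$ occurs in one factor only, so
$$\partial_{a_0}\cdots\partial_{a_{k-1}}\Gamma\big|_{a=b}=\mathbb E\Big[\prod_{i=1}^kg_i'(Z_i(b))\prod_{i=0}^{k-1}J_i(b)\Big]. \tag{4}$$
For given $b$, choose $g_k'=1$ and $g_i'=K_h(\cdot-b_i)$ for $i<k$, with $K_h$ as in Section 4. Call the resulting identified number $\gamma_h(b)$.

**Reconnecting the relays.** We show that
$$\beta_R(t)=\lim_{h\to0}\int\gamma_h(b)\,db_1\cdots db_{k-1}. \tag{5}$$
When $k=1$ there is no integral, and this is (4).

Otherwise, fix $U$ and substitute $\xi_i=(Z_i(b)-b_i)/h$. Since $Z_i(b)$ depends only on $b_{<i}$, the substitution is triangular, with absolute Jacobian $h^{-(k-1)}$. Its inverse is given recursively by $b_i^h=Z_i(b^h_{<i})-h\xi_i$. Hence
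$$\int\gamma_h(b)\,db=\mathbb E\int\prod_{i=1}^{k-1}K(\xi_i)\prod_{i=0}^{k-1}J_i(b^h)\,d\xi ,$$
where the integrand is set to zero if the recursion leaves $\prod_iI_{r_i}$.

As $h\to0$, continuity gives $b^h\to b^*$, which is an interior point. For $h\le1$ and $|\xi_i|\le1$, Assumption 3 bounds $b^h$ and $J_i(b^h)$ by a polynomial in $\max_jC_j(U_j)$. This justifies both the use of Fubini's theorem and dominated convergence. The limit is $\mathbb E\prod_iJ_i(b^*)=\beta_R(t)$. ∎

### B.2 Proof of Theorem 2

The $q_D$ are continuous on the closed cube, so the density formula of Lemma A.2 holds for every parameter value. Since $(\mathcal I^*g)'=g$, we may take $g_i=\mathcal I^*K_h(\cdot-b_i)$ for $i<k$ and $g_k=\mathcal I^*1$ in (4).

In the wiring, $v_{r_i}$ enters only the factor of its own district, and $a_i$ enters only the factor of the district containing $B_i$. Move each $\mathcal I^*$ onto the density and differentiate in $a$. This yields
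$$\gamma_h(b)=\int\prod_{i=1}^{k-1}K_h(v_{r_i}-b_i)\prod_D(\mathcal L_Dq_D)(x^D)\big|_{a=b}\,dv_W .$$
The last product is bounded and continuous in $(v_W,b)$. It equals the integrand of (1) when $b_i=v_{r_i}$ for all $1\le i<k$. Integrating over $b$ and applying (5) proves (1). ∎

### B.3 Proof of Corollary 4

Write $\Delta_c=\sum_\pi c_\pi\Delta_\pi$. In any model on $G^O$, the function $\mu(v_O)=\mathbb Ef_{Y^*}(v_O,U_{Y^*})$ is $C^1$. It is a version of $\mathbb E[Y^*\mid V_O=v_O]$, so it is identified. Independence of $U_{Y^*}$ gives
$$\beta_{c^O}(t)=\mathbb E\big[\partial_Y\mu(V_O(t))\,\Delta_c(t)\big]. \tag{6}$$
If the two objects in the corollary are identified, so is (6). Part 2 of Theorem 1 then gives the graphical condition.

Conversely, assume that condition, and take two models on $G$ with the same observed law. For a smooth compactly supported $g$, extend both by
$$Y^*=\int_{-\infty}^{V_Y}g(y,V_{O\setminus\{Y\}})\,dy+\epsilon ,$$
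with $\epsilon$ an independent standard normal variable. The extensions satisfy Assumptions 1–3 and have the same observed law. By Lemma A.2, they give $V_O(t)$ the same law. By Theorem 1 and (6), they give $\mathbb E[g(V_O(t))\Delta_c(t)]$ the same value. As $g$ is arbitrary, the conditional effects agree. ∎

## C NECESSITY

We first reduce a nonconstant weight on a route to a pair of paths that differ by one detour. We then construct counterexamples for such a pair and for a hedge.

### C.1 Routes are connected by confounded detours

Two distinct children $z,z'$ of a node $v$ are *linked* if two of the three nodes $v,z,z'$ share a district. Two paths of $\mathcal P$ are *adjacent* if they coincide up to a node $v$, continue to linked children of $v$, and coincide from their next common node onward. Call two paths *connected* if a chain of adjacent paths joins them.

**Lemma C.1.** *Any two paths in the same route are connected.*

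*Proof.* For a nonempty $B\subseteq W$, let $m(B)$ be the earliest node lying on all directed paths from $B$ to $Y$ in $G[W]$. In Steps 1 and 2, $B$ is a set of children of a node $v$. We fix an arbitrary prefix from a treatment to $v$ and an arbitrary suffix from $m(B)$ to $Y$. We show that all choices of the middle part, from $B$ to $m(B)$, give connected paths.

*Step 1: $B=\{z,z'\}$ is a linked pair.* Put $m=m(B)$. There are paths $\gamma$ from $z$ and $\gamma'$ from $z'$ to $m$ that share only $m$. If $m\in B$, take one of them to be trivial. Otherwise, by the definition of $m$, no other single node meets all paths from $B$ to $m$, and Menger's theorem applies. The middle parts $\gamma$ and $\gamma'$ are adjacent.

Let $\nu\ne\gamma$ be a middle part starting at $z$. Let $x$ be the last node of its initial segment in common with $\gamma$, and let $x'$ be its first node on $\gamma'$. Since $\gamma$ and $\gamma'$ share only $m$, the node $x'$ is strictly later than $x$.

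The middle part that follows $\gamma'$ to $x'$ and then follows $\nu$ is adjacent to $\nu$. It agrees with $\gamma'$ at least up to $x'$. The same argument applies with the roles of $z$ and $z'$ exchanged. Each repetition moves the end of the common initial segment strictly later, so the process reaches $\gamma$ or $\gamma'$.

*Step 2: $B$ is a bundle of a free node $v$, or the set of all children of a bound node $v$.* If $|B|=1$, the middle part is unique. Otherwise, some $z\in B$ is linked with every other $z'\in B$. Let $m^*=m(\{z,z^*\})$ be the latest of the nodes $m(\{z,z'\})$.

All these nodes lie on every path from $z$ to $Y$. Hence every path from $m(\{z,z'\})$ to $Y$ contains $m^*$, as one sees by prepending a path from $z$. Thus $m^*$ lies on all paths from $B$ to $Y$. No earlier node lies on all paths from $\{z,z^*\}$, so $m^*=m(B)$.

Step 1 for $\{z,z'\}$ connects any middle part starting at $z'$ to one starting at $z$. Step 1 for $\{z,z^*\}$ connects all middle parts starting at $z$.

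*Step 3: a whole route.* Let $B$ be a bundle. If $m(B)$ is free, it equals $\mathrm{ex}(B)$. If it is bound, the later nodes common to all paths from $B$ are exactly the nodes common to all paths from the children of $m(B)$. Iterating therefore reaches $\mathrm{ex}(B)$ through a sequence of bound nodes.

This cuts all paths of a route, at the same nodes, into pieces of the kind treated in Step 2. Change the pieces one at a time. ∎

### C.2 A family of models

Let $\Phi_j:I_j\to(0,1)$ be a uniform, exponential (possibly reflected) or logistic distribution function, according as $I_j$ is bounded, a half-line or $\mathbb R$. Its derivative is bounded above, and is bounded below by a positive multiple of $\Phi_j(1-\Phi_j)$. We work with $x_j=\Phi_j(v_j)$.

Attach independent latent variables $\xi$ to the bidirected edges. For each node, choose a conditional density $\rho_j(x_j\mid x_{\mathrm{pa}(j)},\xi)$ on $(0,1)$ with values in $[1/2,2]$. It must be smooth in $x$ with uniformly bounded first derivatives, and must involve only the latent variables on edges at $j$. Let $F_j$ be its distribution function. Generate $X_j$ by applying $F_j^{-1}$ to an independent uniform variable $\epsilon_j$.

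Assumptions 1 and 2 hold by construction. The structural derivative on the $x$ scale is $-\partial_iF_j/\rho_j$, and $|\partial_iF_j|\le Cx_j(1-x_j)$. The derivatives on the original scale are therefore bounded. Also
$$\min(X_j,1-X_j)\ge\tfrac12\min(\epsilon_j,1-\epsilon_j),$$
so $|f_j|\le C(1+|\log\{\epsilon_j(1-\epsilon_j)\}|)$. Thus Assumption 3 holds.

For a path $\pi$ starting at a treatment $T$, conditioning on $\xi$ gives
$$\beta_\pi(t)=\Phi_T'(t_T)\ \mathbb E_\xi\int(\Phi_Y^{-1})'(x_Y)\prod_{(i\to j)\in\pi}(-\partial_iF_j)\prod_{j\in W\setminus\pi}\rho_j\ dx_W. \tag{7}$$

We use *parity signs* on a district $D$. Put independent uniform signs on the edges of a bidirected spanning tree of $D$. Let $\sigma_j$ be the product of the signs at $j$, so that $\sigma_j=1$ outside $D$. For $S\subseteq D$,
$$\mathbb E\prod_{j\in S}\sigma_j=\mathbf 1\{S=\emptyset\text{ or }S=D\}, \tag{8}$$
because every other $S$ is crossed by an edge of the tree.

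Finally, let $s(x)=2x-1$. On $(0,1)$, its odd powers integrate to zero, while $\int s^2=1/3$ and $\int s^4=1/5$.

### C.3 Weights that are not constant on a route

By Lemma C.1, there are adjacent paths $\pi,\pi'$ with $c_\pi\ne c_{\pi'}$. Let $T$ be their treatment, and suppose that they separate at $v$ through $z$ and $z'$ respectively. After exchanging the paths if necessary, some district $D$ contains either $\{z,z'\}$ (case I) or $\{v,z\}$ (case II).

Call *active* the edges of $\pi\cup\pi'$, together with one edge from each remaining node of $W$ to a child. The only paths of $\mathcal P$ made of active edges are $\pi$ and $\pi'$. For $j\in W$, start from
$$\phi_j=s(x_j)\prod_{i\to j\text{ active}}s(x_i). \tag{9}$$
Modify these functions as follows.

- **Case I.** For model 1, delete the factor $s(x_v)$ from $\phi_{z'}$. For model 2, start from model 1 and move the factor $s(x_v)$ from $\phi_z$ to $\phi_{z'}$.
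- **Case II.** For model 1, replace the factor $s(x_v)$ in $\phi_v$ by $s(x_v)^2-1/3$. For model 2, start from model 1 and move the factor $s(x_v)$ from $\phi_z$ to $\phi_v$.

In both models, $|\phi_j|\le1$ and $\int\phi_j\,dx_j=0$. For $0<\varepsilon\le1/2$, set $\rho_j=1+\varepsilon\sigma_j\phi_j$ on $W$, with parity signs on $D$. Set $\rho_j=1$ elsewhere.

**The laws agree.** By (8), after an intervention on any set $S$, possibly empty, the remaining variables have density
$$\prod_{j\in W\setminus(D\cup S)}(1+\varepsilon\phi_j)\ \Big(1+\mathbf 1\{S\cap D=\emptyset\}\,\varepsilon^{|D|}\prod_{j\in D}\phi_j\Big).$$
Moving a factor between two nodes of $D$ leaves this expression unchanged.

**The path effects differ.** In model 2, the equation of $z$ does not involve $v$, so $\beta^{(2)}_\pi=0$.

In model 1, the treatment enters through a single factor $s(x_T)$, which is differentiated in (7). Hence $\beta^{(1)}_\pi(t)=\Phi_T'(t_T)\,\Theta(\varepsilon)$ for a polynomial $\Theta$ that does not depend on $t$.

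The coefficient of $\varepsilon^{|W|}$ in $\Theta$ takes the perturbation term at every node. The signs then multiply to one, and the integral factorizes over the coordinates. Using $-\int_0^xs=x(1-x)$ and $-\int_0^x(s^2-1/3)=(s(x)-s(x)^3)/6$, the factors are:

| Coordinate | Factor |
|---|---|
| $T$ | $s'=2$ |
| $Y$ | $\int(\Phi_Y^{-1})'(x)\,x(1-x)\,dx>0$ |
| $v$, in case II | $\int\frac16(s-s^3)\cdot2s=2/45$ |
| any other node of $\pi$ | $\int2x(1-x)\,dx=1/3$ |
| any node of $W\setminus\pi$ | $\int s^2=1/3$ |

Thus $\Theta$ is not the zero polynomial. Choose $\varepsilon$ with $\Theta(\varepsilon)\ne0$.

In both models, all paths other than $\pi$ and $\pi'$ have zero effect. The sum $\beta_\pi+\beta_{\pi'}$ therefore equals $\partial_{t_T}\mathbb E[Y(t)]$, which is the same in the two models. It follows that
$$\beta^{(1)}_c(t)-\beta^{(2)}_c(t)=(c_\pi-c_{\pi'})\,\Phi_T'(t_T)\,\Theta(\varepsilon).$$
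This is nonzero and has the same sign for all $t$. After relabeling the models if necessary, we obtain part 3 of Theorem 1, and part 2 when $c$ is not constant on some route.

### C.4 Graphs with a hedge

Let $H$ be a hedge over a district $D$. Then $H\not\subseteq W$, since $D$ is a maximal bidirected-connected subset of $W$.

Choose $\pi$ with $c_\pi\neq0$, and let $T$ be its treatment. Declare active the edges of $\pi$ and one edge from each remaining node of $W$ to a child. Define $\phi_j$ by (9). Model 1 uses
$$\bar\rho_j=1+\varepsilon\phi_j\quad(j\in W\setminus D),\qquad\bar\rho_j=1\quad\text{otherwise},$$
with $0<\varepsilon\le1/4$. Model 2 will add two perturbations that cancel in the observed law. Only one of them will survive the intervention on the treatments.

**Phases.** Put independent uniform variables on the complex unit circle on the edges of a bidirected spanning tree of $H$. Give each variable to one endpoint of its edge and its conjugate to the other. Let $\zeta_j$ be the product of the variables given to $j$, and multiply one $\zeta_j$ by $-1$. Then $\prod_{j\in H}\zeta_j=-1$. For integers $e_j$,
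$$\mathbb E\prod_{j\in H}\zeta_j^{e_j}=0\quad\text{unless }e_j\text{ is constant on }H. \tag{10}$$

Let $\omega(x)=\exp(\mathrm i\,\tau\cos2\pi x)$, where $\tau$ is a zero of the Bessel function of order zero. Then $|\omega|=1$ and $\int\omega=0$. Symmetry about $1/2$ also gives $\int\omega s=0$.

For each $i\in H\setminus D$, *select* one directed edge from $i$ to a node of $H$. Such an edge exists by the definition of a hedge. For $j\in H$, put
$$g_j=\prod_{i\to j\text{ selected}}\overline{\omega(x_i)}\ \times\begin{cases}\phi_j,&j\in D,\\ \omega(x_j),&j\in H\setminus D.\end{cases}$$
Each $\omega(x_i)$ meets its conjugate exactly once, so $\prod_{j\in H}g_j=\prod_{j\in D}\phi_j$.

**The second model.** With parity signs on $D$ independent of the phases, set
$$\rho_j=\bar\rho_j\Big\{1+\lambda\,\sigma_j\phi_j\,\mathbf 1_{j\in D}+\delta\,\big(\zeta_jg_j+\overline{\zeta_jg_j}\big)\mathbf 1_{j\in H}\Big\},\qquad\lambda=(2\delta^{|H|})^{1/|D|}.$$
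Each $\rho_j$ integrates to one. For $j\in D$, this follows from $\bar\rho_j=1$ and $\int\phi_j\,dx_j=0$. For $j\in H\setminus D$, it follows because $\bar\rho_j$ is affine in $s(x_j)$ and $\int\omega=\int\omega s=0$. For small $\delta>0$, all $\rho_j$ take values in $[1/2,2]$.

By (8) and (10), the observed density is
$$\Big(\prod_j\bar\rho_j\Big)\Big\{1+\lambda^{|D|}\prod_{j\in D}\phi_j-2\delta^{|H|}\prod_{j\in D}\phi_j\Big\}=\prod_j\bar\rho_j .$$
The two models therefore have the same observed law.

**The path effects differ.** Formula (7) is multilinear in the densities of the nodes of $W$. Since $H\not\subseteq W$, (10) removes every term that contains a phase. The remaining terms involve only active edges, so all paths other than $\pi$ have zero effect in both models.

By (8), the only additional term in model 2 takes the sign perturbation at every node of $D$. Hence
$$\beta^{(2)}_c(t)-\beta^{(1)}_c(t)=c_\pi\,\lambda^{|D|}\,\Phi_T'(t_T)\,\tilde\Theta(\varepsilon),$$
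for a polynomial $\tilde\Theta$ that does not depend on $t$. Its coefficient of $\varepsilon^{|W\setminus D|}$ is the product of the positive factors in the table of Section C.3, with no case II node. Choose $\varepsilon$ with $\tilde\Theta(\varepsilon)\neq0$. This completes the proof of Theorem 1. ∎

## D ASYMPTOTIC ANALYSIS

**Lemma D.1 (Neyman orthogonality).** *For every probability density $\hat p$ in a sufficiently small $C^k$ neighborhood of $p$, and every $w\in C_c^1(0,1)$,*
$$\big|\mathbb E_p\psi_w(V;\hat p)-\Psi_w(p)\big|\le C\|w'\|_1\|\hat p-p\|_{C^k}^2,$$
$$\|\psi_w(\cdot\,;\hat p)-\psi_w(\cdot\,;p)\|_{L_2(P)}\le C\|w'\|_2\|\hat p-p\|_{C^k},$$
*where $C$ does not depend on $w$ or $\hat p$.*

*Proof.* Put $e=\|\hat p-p\|_{C^k}$ and $\delta_j=p_j-\hat p_j$. Positivity of $p$ gives $\|\delta_j\|_{C^k}\le Ce$.

The functional $\Psi_w$ is multilinear in $(p_j)_{j\in W}$. Its norm on $C^k$ is at most $C\|w\|_\infty\le C\|w'\|_1$. Up to an error $O(\|w'\|_1e^2)$, the difference $\Psi_w(p)-\Psi_w(\hat p)$ therefore equals
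$$\sum_{j\in W}\int w\prod_{D'\ne D(j)}\mathcal L_{D'}\hat q_{D'}\cdot\mathcal L_{D(j)}\Big(\hat q_{D(j)}\frac{\delta_j}{\hat p_j}\Big)\,dv .$$

Move $\mathcal L_{D(j)}$ onto the other factor. No boundary terms arise. In the coordinate $r_0$, this is because $w$ has compact support. If $\mathcal L_{D(j)}$ differentiates in a later relay $r_i$, then $r_i$ belongs to a different district. The factor of that district contains $\mathcal I_{r_i}$ and no derivative in $r_i$. It vanishes at $v_{r_i}\in\{0,1\}$, together with its derivatives in the other coordinates.

Write $\hat a_j=\mathbb E_{\hat p}[\hat\alpha_{D(j)}\mid v_{\le j}]$. The sum becomes
$$\sum_j\int\hat\alpha_{D(j)}\,\hat p\,\frac{\delta_j}{\hat p_j}\,dv=\sum_j\int\hat a_j\,\delta_j\,\hat p(v_{<j})\,dv_{\le j}.$$
On the other hand, (2) gives
$$\mathbb E_p\psi_w(V;\hat p)-\Psi_w(\hat p)=\sum_j\int\hat a_j\,\delta_j\,p(v_{<j})\,dv_{\le j}.$$
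Since $|\hat\alpha_D|\le C(|w|+|w'|)(v_T)$, we have $\|\hat a_j\|_1\le C\|w'\|_1$. The last two displays thus differ by $O(\|w'\|_1e^2)$, which proves the first bound.

The functions $\alpha_D^0$ and $\alpha^1_D$ involve at most $k$ derivatives of the density. They are continuous, and are locally Lipschitz in the density from $C^k$ to the supremum norm. Conditional expectations under $p$ and $\hat p$ are bounded operators on $L_2$ that differ by $O(e)$. Together with $|\Psi_w(\hat p)-\Psi_w(p)|\le C\|w'\|_1e$ and $\|w\|_2\le\|w'\|_1\le\|w'\|_2$, this gives the second bound. ∎

**Proof of Theorem 5.** For each fold, condition on the other folds and apply Lemma D.1 and Chebyshev's inequality. Summing over the folds gives
$$\hat\Psi_w-\Psi_w(p)=\frac1n\sum_{i=1}^n\big\{\psi_w(V^{(i)};p)-\Psi_w(p)\big\}+O_p\big(\|w'\|_1\varepsilon_n^2+\|w'\|_2\,\varepsilon_nn^{-1/2}\big),$$
where $V^{(i)}$ is the $i$th observation. The summands have mean zero. Part 1 follows from the central limit theorem.

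For part 2, we have $w_h'=K_h(\cdot-t)-K_h(\cdot-t')$. Thus $\|w_h'\|_1\le2$ and $\|w_h'\|_2=O(h^{-1/2})$, so the remainder is $o_p((nh)^{-1/2})$.

The terms of (2) with $j<T$ integrate over the treatment and are bounded uniformly in $h$. In the terms with $j>T$, the factors $w_h(T)$ and $w_h'(T)$ leave the conditional expectations. Therefore, uniformly,
$$\psi_{w_h}(V;p)=w_h'(T)\,\chi+O(1).$$
For small $h$ the two kernels in $w_h'$ have disjoint supports, and $s\mapsto f_T^{\mathrm{obs}}(s)\,\mathbb E[\chi^2\mid T=s]$ is continuous. Hence $h\operatorname{var}\psi_{w_h}(V;p)\to\mathrm V$. After multiplication by $\sqrt{h/n}$, each summand is bounded by $C(nh)^{-1/2}\to0$, so the Lindeberg central limit theorem applies.

Finally, (1) and Assumption 4 show that $\beta_R$ is $C^1$. By symmetry of $K$ and a Taylor expansion,
$$\Psi_{w_h}(p)=\int K(x)\int_{t+hx}^{t'+hx}\beta_R(s)\,ds\,dx=\int_t^{t'}\beta_R+h^2\mathrm B+o(h^2).$$
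The last term is $o((nh)^{-1/2})$ because $nh^5=O(1)$. ∎
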